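\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}_N}
\newcommand{\Fo}{\mathfrak{F}}
\newcommand{\cv}{\hat{\sigma}_\textup{CV}^2}
\newcommand{\ml}{\hat{\sigma}_\textup{ML}^2}
\newcommand{\oa}{\mathsf{a}}
\newcommand{\ob}{\mathsf{b}}
\newcommand{\oq}{\mathsf{q}}

\title{Exact Asymptotics of Cross-Validation and Maximum Likelihood Scale Estimators for Gaussian Process Interpolation with Periodic Product Kernels at Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

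\begin{abstract}
The credible intervals of a Gaussian process interpolant are usually tuned through a scale parameter, fitted by maximum likelihood (ML) or by leave-one-out cross-validation (CV). Existing theory for misspecified smoothness decides whether the intervals have the right order of magnitude. We compute their limiting coverage for periodic product Mat\'ern kernels of any smoothness $\nu>0$, in any fixed dimension $d\ge2$, with noiseless data at independent uniform points. Let the truth be a Gaussian process of the same family with smoothness $\nu_0<2\nu+1$. Then the standardised error at each point is asymptotically normal, with variance $1$ under CV and $\max\{1+2(\nu-\nu_0),0\}$ under ML. Thus CV attains nominal coverage, whereas ML does so only if $\nu=\nu_0$. We also find asymptotically exact formulas for the mean interpolation error and the means of both estimators, outside a set of designs of vanishing probability. These hold uniformly over all square-integrable truths. They show that the random matrix prediction for kernel learning curves, which can fail in dimension one, is exact for these kernels in every fixed dimension $d\ge2$.
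\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian process (GP) interpolation turns $N$ values of a function $f$ into a prediction $m_N(x)$ and a posterior variance $k_N(x)$. The variance is what makes the method useful for emulating computer models, and it is computed as if $f$ had been drawn from the prior. In practice the smoothness of the prior is fixed by convention and seldom matches that of $f$. One would like to know how often a nominal $95\%$ interval then contains $f(x)$.

\subsection{Scale parameter estimation}

The usual safeguard is to multiply the kernel by a scale $\sigma^2$ fitted to the data, and to report
\begin{equation}\label{eq:interval}
m_N(x)\pm z\,\hat\sigma\sqrt{k_N(x)} .
\end{equation}
\citet{NKKM} compared the ML and CV estimators of $\sigma^2$ for the Brownian motion kernel on an interval. They showed that the ratio of the true to the reported mean squared error is of order one over a wider range of true smoothness for CV than for ML. They asked for lower bounds when $f$ is deterministic, and for results on smoother kernels and higher dimensions.

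A ratio of order one does not determine coverage, and it cannot separate the estimators when both achieve it. That takes the limit of the ratio, and hence the exact asymptotic error of a misspecified interpolant on scattered points. This error normally depends on the local arrangement of the points. Our main finding is that for product kernels the dependence disappears as soon as $d\ge2$.

\subsection{Contributions}

We consider product kernels of Mat\'ern type and smoothness $\nu>0$ on the torus of fixed dimension $d\ge2$, with noiseless observations at independent uniform points.

\begin{itemize}
\item The posterior variance at any given point is asymptotically deterministic (Theorem~\ref{thm:var}).
\item Outside a set of designs of vanishing probability, the mean interpolation error and the means of both estimators are given by explicit spectral sums. The relative error tends to zero uniformly over $f\in L^2$ (Theorem~\ref{thm:det}). In particular, upper and lower bounds match without any smoothness or self-similarity assumption.
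\item For a product Mat\'ern truth of smoothness $\nu_0<2\nu+1$, CV intervals have asymptotically nominal coverage at every point. ML intervals undercover if $\nu_0<\nu$ and overcover if $\nu_0>\nu$, by an amount that depends only on $\nu-\nu_0$ (Theorems~\ref{thm:random} and~\ref{thm:coverage}).
\end{itemize}
The design matters: on full grids both estimators are miscalibrated by a power of $N$ for all $\nu_0\ne\nu$ below $\nu+1/2$ (Proposition~\ref{prop:grid}).

The mechanism is as follows. A product kernel couples points through thin boxes of about $(\log N)^{d-1}$ different shapes. Each prediction therefore draws on many observations, each with a small weight. We exploit this through an approximate factorisation of the Gram matrix, viewed as an operator on the Hoeffding expansion of the data (Section~\ref{sec:expansion}).

Section~\ref{sec:background} recalls the estimators and Section~\ref{sec:setting} fixes the setting. The results are in Sections~\ref{sec:main} and~\ref{sec:intervals}, and their proofs in Section~\ref{sec:proofs}.

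\subsection{Related work}

\paragraph{Random setting.}
With correct smoothness, ML for product kernels was analysed by \citet{Ying} and \citet{Loh}, and CV for the Ornstein--Uhlenbeck process by \citet{BLN}. With incorrect smoothness, the closest results are those of \citet{NKKM} and the rate-unbiasedness theory of \citet{KB}. Both concern the order of the ratio of true to reported error. \citet{Bachoc} observed numerically that CV is the more robust estimator on random designs but not on regular grids. \citet{PV} calibrate intervals on average over the design distribution by modifying the predictive law, whereas we study the unmodified intervals~\eqref{eq:interval}.

\paragraph{Deterministic setting.}
\citet{KWTOS} bound the ML estimator for Sobolev kernels. Their lower bounds for rough functions need additional assumptions. \citet{NKKM} give upper bounds for CV on H\"older classes. \citet{Wenzel} relates the convergence rate of kernel approximation to the smoothness of $f$. None of these gives a formula that is asymptotically exact for all $f$.

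\paragraph{Learning curves.}
The error formula in Theorem~\ref{thm:det} is known as a prediction. It was derived heuristically by \citet{Sollich}, \citet{BCP} and \citet{Simon}, and its constant for power-law spectra appears in \citet{Mallinar}. \citet{CM} and \citet{MS} prove such formulas under concentration assumptions on the feature vector, of the kind satisfied by independent features or in high dimension. Fourier features in fixed dimension do not concentrate in this way, as the Dirichlet kernel shows. For interpolation in fixed dimension, the results we know are bounds up to constants or larger factors \citep{RZ,BS}. To our knowledge, the formula has not previously been proved for interpolation with a fixed Mat\'ern-type kernel in a fixed dimension.

\section{Background}\label{sec:background}

\subsection{Gaussian process regression}

Let $k$ be a kernel with reproducing kernel Hilbert space $H$. Let $X=(x_1,\dots,x_N)$ have the invertible Gram matrix $K$, and put $y=f(X)$. With a zero prior mean,
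\[
m_N(x)=k(x,X)K^{-1}y,\qquad k_N(x)=k(x,x)-k(x,X)K^{-1}k(X,x).
\]
The function $m_N$ is the interpolant of least $H$-norm, and $\|m_N\|_H^2=y^\top K^{-1}y$. The number $k_N(x)$ is the least mean squared error of a linear predictor of $f(x)$ when $f$ has covariance $k$. We write $m_{\setminus i}$ and $k_{\setminus i}$ for the same objects with $x_i$ removed.

\subsection{Kernel parameter estimation}

For the family $\sigma^2k$ the two estimators are \citep[Section~2.2]{NKKM}
\begin{equation}\label{eq:estimators}
\ml=\frac{y^\top K^{-1}y}{N}=\frac1N\sum_{i=1}^N\frac{[f(x_i)-m_{i-1}(x_i)]^2}{k_{i-1}(x_i)},\qquad
\cv=\frac1N\sum_{i=1}^N\frac{[f(x_i)-m_{\setminus i}(x_i)]^2}{k_{\setminus i}(x_i)} .
\end{equation}
Block inversion gives
\begin{equation}\label{eq:loo}
(K^{-1})_{ii}=\frac1{k_{\setminus i}(x_i)},\qquad (K^{-1}y)_i=\frac{f(x_i)-m_{\setminus i}(x_i)}{k_{\setminus i}(x_i)} .
\end{equation}

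\section{Setting}\label{sec:setting}

\subsection{Product kernels}

Let $\T^d=\mathbb R^d/\Z^d$ and $\phi_j(x)=e^{2\pi\mathrm i\, j\cdot x}$ for $j\in\Z^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\T^d)$, and $\hat f_j$ for Fourier coefficients. A \emph{product kernel of smoothness} $\nu>0$ is
\[
k(x,x')=\sum_{j\in\Z^d}\lambda_j\phi_j(x-x'),\qquad \lambda_j=\prod_{l=1}^d\lambda^{(l)}(j_l),
\]
where each $\lambda^{(l)}$ is positive and even, and $|t|^{2\nu+1}\lambda^{(l)}(t)$ has a finite positive limit as $|t|\to\infty$. This includes products of periodic Mat\'ern kernels with arbitrary lengthscales, and the Korobov kernels. For $\nu=1/2$ it includes products of periodic Brownian motion or Ornstein--Uhlenbeck kernels.

\subsection{Random designs}

Except where stated otherwise, $d\ge2$ is fixed, $k$ is a product kernel of smoothness $\nu$, and $x_1,x_2,\dots$ are independent and uniform on $\T^d$. The data $f(X)$ are then almost surely well defined for each $f\in L^2$. We write $\E[Y;\mathcal A]=\E[Y1_{\mathcal A}]$.

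\subsection{The spectral threshold}

Let $\kappa_N>0$ be the unique solution of
\begin{equation}\label{eq:kappa}
\sum_j\frac{\lambda_j}{\lambda_j+\kappa_N}=N,\qquad\text{and put}\qquad D_j=\frac{\kappa_N}{\lambda_j+\kappa_N}.
\end{equation}
Section~\ref{sec:spectral} shows that $\kappa_N\sim c\,(N^{-1}\log^{d-1}N)^{2\nu+1}$ for some $c>0$.

\section{Main results}\label{sec:main}

\subsection{Deterministic setting}\label{sec:det}

The first result does not involve $f$.

\begin{theorem}[Posterior variance]\label{thm:var}
Let $d\ge2$. For every $x\in\T^d$ we have $k_N(x)/(N\kappa_N)\to1$ in probability.
\end{theorem}

The error variance reported by the model is therefore close to $N\kappa_N\hat\sigma^2$. The next theorem evaluates it, together with the true error.

\begin{theorem}[Exact asymptotics for every function]\label{thm:det}
Let $d\ge2$. There are events $\A$, determined by the design and the kernel, such that $\Prob(\A)\to1$ and
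\begin{align}
\E\big[\|f-m_N\|^2;\A\big]&=(1+o(1))\,(2\nu+1)\sum_jD_j^2|\hat f_j|^2,\label{eq:err}\\
N\kappa_N\,\E\big[\cv;\A\big]&=(1+o(1))\,(2\nu+1)\sum_jD_j^2|\hat f_j|^2,\label{eq:cv}\\
N\kappa_N\,\E\big[\ml;\A\big]&=(1+o(1))\sum_jD_j|\hat f_j|^2.\label{eq:ml}
\end{align}
The terms $o(1)$ are uniform over $f\in L^2(\T^d)$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:var} and~\ref{thm:det}]
See Section~\ref{sec:proof-det}.
\end{proof}

\begin{remark}
The condition $d\ge2$ cannot be dropped. Take $d=1$ and $\lambda_j=(1+4\pi^2j^2)^{-1}$. By the Markov property $k_N(x)\sim ab/(a+b)$, where $a$ and $b$ are the distances from $x$ to the two adjacent points. So $Nk_N(x)$ has a non-degenerate limit law with mean $1/3$, while $N^2\kappa_N\to1/4$.
\end{remark}

\subsection{Random setting}\label{sec:random}

Now let $f$ be a centred GP, independent of the design, whose covariance is a product kernel of smoothness $\nu_0$ with spectrum $(\lambda^0_j)$. Define
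\[
v_N(x)=\E\big[(f(x)-m_N(x))^2\mid X\big],\qquad e_N=(2\nu+1)\sum_jD_j^2\lambda_j^0,\qquad \gamma_N=\frac{e_N}{N\kappa_N}.
\]

\begin{theorem}[Limits of the estimators]\label{thm:random}
Let $d\ge2$ and $0<\nu_0<2\nu+1$. Then $\gamma_N\sim c\,(N/\log^{d-1}N)^{2(\nu-\nu_0)}$ for some $c>0$. For every $x\in\T^d$, in probability,
\[
\frac{v_N(x)}{\gamma_Nk_N(x)}\to1,\qquad \frac{\gamma_N}{\cv}\to1,\qquad \frac{\gamma_N}{\ml}\to\max\{1+2(\nu-\nu_0),0\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-random}.
\end{proof}

The first limit says that one scale, $\gamma_N$, is asymptotically correct at each point, even conditionally on the design. CV estimates this scale. ML estimates the average of $\gamma_1,\dots,\gamma_N$, as its representation as an average of leave-$p$-out estimators suggests \citep[Appendix~A]{NKKM}.

\section{Consequences for credible intervals}\label{sec:intervals}

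Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Limiting coverage]\label{thm:coverage}
Under the assumptions of Theorem~\ref{thm:random}, fix $x\in\T^d$ and $z>0$. The probability that the interval~\eqref{eq:interval} contains $f(x)$ tends to
\[
\begin{cases}
2\Phi(z)-1&\text{for CV},\\
2\Phi\big(z/\sqrt{1+2(\nu-\nu_0)}\,\big)-1&\text{for ML, if }\nu_0<\nu+1/2,\\
1&\text{for ML, if }\nu_0\ge\nu+1/2.
\end{cases}
\]
\end{theorem}
\begin{proof}
The variable $(f(x)-m_N(x))/\sqrt{v_N(x)}$ is standard normal. Apply Theorem~\ref{thm:random} and Slutsky's lemma.
\end{proof}

For the common choice $\nu=5/2$, a nominal $95\%$ ML interval has limiting coverage of about $74\%$ if $\nu_0=3/2$, and about $62\%$ if $\nu_0=1/2$. In both cases ML has the right rate, so a comparison of rates would not distinguish it from CV.

For a fixed $f\neq0$, consider the ratio of the true error~\eqref{eq:err} to the reported error~\eqref{eq:cv} or~\eqref{eq:ml}. For CV it tends to one, uniformly in $f$. For ML it is asymptotic to
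\[
(2\nu+1)\sum_jD_j^2|\hat f_j|^2\Big/\sum_jD_j|\hat f_j|^2 .
\]
The supremum of this expression over $f$ is $2\nu+1$, which is therefore the worst asymptotic overconfidence of ML in this sense. For $f\in H$ the expression tends to zero, by dominated convergence after both sums are divided by $\kappa_N$.

On a full grid the picture is very different.

\begin{proposition}[Full grids]\label{prop:grid}
Let $X$ be the uniform grid with $N=M^d$ points, and let $f$ be as in Section~\ref{sec:random}. Then
\[
\frac{\E\|f-m_N\|^2}{\E\hat\sigma^2\int k_N(x)\,\mathrm dx}\asymp N^{2(\nu_0-\nu)(1-1/d)}
\]
holds for CV if $\nu_0<2\nu+1$, and for ML if $\nu_0<\nu+1/2$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof-grid}.
\end{proof}

\section{Conclusion and future work}

For periodic product kernels and uniform random points in dimension $d\ge2$, the error and both scale estimators have explicit first-order asymptotics. Over the range of Theorem~\ref{thm:random}, CV fully corrects the credible intervals for a wrong smoothness, and ML does not. Three questions remain open.
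\begin{itemize}
\item Our proofs use translation invariance. They do not cover the cube or non-uniform sampling.
\item The small parameter in the proofs is $1/\log N$. We have not determined how accurate the limits are at practical sample sizes.
\item Latin hypercube and low-discrepancy designs lie between the two cases treated here, and their behaviour does not follow from our results.
\end{itemize}

\section{Proofs}\label{sec:proofs}

Throughout, $N$ is large, $n=\log N$, $\alpha=2\nu+1$ and $\beta=2\nu_0+1$. Constants and terms $o(1)$ never depend on $f$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. Quadratic forms in $f$ are extended to complex $f$ in the usual way.

\subsection{Spectral asymptotics}\label{sec:spectral}

Let $r(j)=\prod_l(1+|j_l|)$. The classical count of the hyperbolic cross is $\#\{j:r(j)\le t\}\sim c_d\,t\log^{d-1}t$. Define $B$ by $c_dB\log^{d-1}B=N$, so that $B\asymp N/n^{d-1}$. Then $N^{-1}\#\{j:r(j)\le sB\}$ tends to $s$, and is at most $Cs(1+\log_+s)^{d-1}$.

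Among these $j$, only $o(N)$ have a coordinate in a given bounded set. Moreover $\lambda_j\asymp r(j)^{-\alpha}$ for all $j$, and $\lambda_j\sim c\,r(j)^{-\alpha}$ when all coordinates are large. The same is true of $\lambda^0_j$ with exponent $\beta$. Hence
\begin{equation}\label{eq:riemann}
\frac1N\sum_jF(B^\alpha\lambda_j,B^\beta\lambda^0_j)\to\int_0^\infty F(cs^{-\alpha},c_0s^{-\beta})\,\mathrm ds
\end{equation}
for continuous $F$, provided that the summand is bounded by $C\min\{s^{-a},s^{-b}\}$ at $s=r(j)/B$, for some $a<1<b$.

By~\eqref{eq:riemann} and the monotonicity of the sum in~\eqref{eq:kappa}, $B^\alpha\kappa_N$ has a finite positive limit. In such integrals $\lambda_j/\kappa_N$ therefore becomes $\ell(s)=c_1s^{-\alpha}$, where
\begin{equation}\label{eq:ell}
\int_0^\infty\frac{\ell}{1+\ell}=1,\qquad \int_0^\infty\frac{\ell}{(1+\ell)^2}=\frac1\alpha .
\end{equation}
The second identity follows from the first by integration by parts.

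\subsection{Delocalisation and stability}

We shall need perturbations of $k$, so we work with a slightly larger class. Let $(\lambda_j)$ be a positive, even and summable spectrum, which may depend on $N$. Let $\kappa$ solve~\eqref{eq:kappa} and put $u_j=B/r(j)$. Call the spectrum \emph{admissible} if, for fixed $C$ and $1<\alpha_-\le\alpha_+$,
\[
C^{-1}\min\{u_j^{\alpha_-},u_j^{\alpha_+}\}\le\lambda_j/\kappa\le C\max\{u_j^{\alpha_-},u_j^{\alpha_+}\}.
\]
Product kernels are admissible. Until the end of the proof of Proposition~\ref{prop:main} we assume only admissibility and $d\ge2$.

Let $\Lambda$, $G$ and $D$ be the Fourier multipliers
\[
\Lambda_j=\lambda_j/\kappa,\qquad G_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad D_j=1-G_j,
\]
so that $G=\Lambda D$. For a summable multiplier $P$ let $g_P=N^{-1}\sum_jP_j\phi_j$, so that $Ph=Ng_P*h$. Write $g=g_G$. Then
\[
|g|\le g(0)=1,\qquad \theta:=N\int g^2=g_{G^2}(0)=1-\frac1N\sum_jG_jD_j .
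\]
Of order $N$ indices have $1\le u_j\le2$, and for these $G_jD_j\ge c$. So $\theta$ is bounded away from $1$.

The first lemma says that $g$ is small outside a set much smaller than $1/N$.

\begin{lemma}\label{lem:deloc}
Let $\delta=n^{-1/2}$ and $\Delta=\{x:|g(x)|>\delta\text{ or }|g_{G^2}(x)|>\delta\}$. Then $N\operatorname{vol}(\Delta)$ is negligible.
\end{lemma}
\begin{proof}
For $p\ge2$, the Hardy--Littlewood inequality on $\T$ states that $\|h\|_{L^p}^p\le C_p\sum_t|\hat h_t|^p(1+|t|)^{p-2}$ \citep[Chapter~XII]{Zygmund}. Apply it in each variable in turn. For $P\in\{G,G^2\}$ we have $P_j\le C\min\{1,u_j\}$, so
\[
N\|g_P\|_{L^p}^p\le C_pN^{1-p}\sum_jP_j^p\,r(j)^{p-2}\le C_pN^{1-p}B^{p-2}\sum_j\min\{1,u_j^2\}\le C_p(B/N)^{p-2}.
\]
Since $d\ge2$, we have $B/N\le C/n$. Markov's inequality gives $N\operatorname{vol}(\Delta)\le C_pn^{2-p/2}$, and $p$ is arbitrary.
\end{proof}

We also need crude bounds, in which powers of $n$ may be lost. For a finite set $Y$ let $\|h\|_Y^2=N^{-1}\sum_{x\in Y}|h(x)|^2$, with inner product $\langle\cdot,\cdot\rangle_Y$, and let $K_Y$ be the Gram matrix. Let $L=n^{A_0}$ for a large constant $A_0$. Call $Y$ \emph{stable} if
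\begin{equation}\label{eq:stable}
\lambda_{\min}(K_Y)\ge N\kappa/L\qquad\text{and}\qquad \|h\|^2\le L\big(\|h\|_Y^2+\kappa\|h\|_H^2\big)\quad\text{for all }h\in H .
\end{equation}
Let $\A$ be the event that $X$ and all the sets $X\setminus\{x_i\}$ are stable. It is invariant under permutations and common translations of the points.

\begin{lemma}\label{lem:event}
If $A_0$ is large enough, then $\Prob(\A)\to1$.
\end{lemma}
\begin{proof}
\emph{First condition.} It suffices to treat $Y=X$. Take an even $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$ and $\hat\psi\ge0$, and an integer $M$ with $2^M\asymp Nn$. For $0\le a\le M$ let
\[
\psi_a(x)=\psi(2^ax^{(1)})\,\psi(2^{M-a}x^{(2)}),\qquad x\in[-\tfrac12,\tfrac12]^d,
\]
where $x^{(1)},x^{(2)}$ are the first two coordinates. This function is supported in a box $\Gamma_a$ of volume $2^{-M}$. Its Fourier coefficients are non-negative and at most
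\[
C2^{-M}\min\{1,(2^M/r(j))^{\alpha_+}\}\le n^C\lambda_j/(N\kappa).
\]
So its Gram matrix $\Psi_a$ satisfies $0\preceq\Psi_a\preceq n^CK/(N\kappa)$.

Say that $x_i$ is $a$-isolated if no other point lies in $x_i+\Gamma_a$. The matrix $\Psi_a$ dominates the coordinate projection onto the $a$-isolated points. Summing over $a$, we see that it suffices for each point to be $a$-isolated for some $a$.

Fix $i$. For each other point $x_l$, the set of $a$ with $x_l\in x_i+\Gamma_a$ is an interval. It contains a given $[a,b]$ with probability $2^{-M-(b-a)}$. If $x_i$ is never isolated, then $\{0,\dots,M\}$ splits into some number $t$ of intervals covered by distinct points. With $\varepsilon=2N2^{-M}\asymp1/n$, this has probability at most
\[
\sum_{t=1}^{M+1}\binom M{t-1}(N2^{-M})^t\,2^{-(M+1-t)}=2^{-M-1}\varepsilon(1+\varepsilon)^M\le\frac C{Nn^2}.
\]
Now sum over $i$.

\emph{Second condition.} Let $t=\kappa n^{2\alpha_++2}$. Splitting the sum at $u_j=n^2$ gives $\sum_j\lambda_j/(\lambda_j+t)\le CN/n^2$. Choose a set $S$ of at most $N^C$ frequencies with $\sum_{j\notin S}\lambda_j\le\kappa$. The vectors
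\[
\zeta(x)=\Big(\sqrt{\lambda_j/(\lambda_j+t)}\,\phi_j(x)\Big)_{j\in S}
\]
satisfy $|\zeta|^2\le CN/n^2$ and $\|\E\zeta\zeta^*\|\le1$. By the matrix Bernstein inequality \citep{Tropp}, the average of $\zeta\zeta^*$ over $N$ or $N-1$ points is within $1/2$ of its mean in operator norm, except with probability $N^Ce^{-cn^2}$. On that event $\|h\|^2\le4\|h\|_Y^2+t\|h\|_H^2$ for all $h$ with frequencies in $S$. The part of a general $h$ outside $S$ is uniformly bounded by $\sqrt\kappa\|h\|_H$. A union bound over the $N+1$ designs completes the proof.
\end{proof}

The next lemma uses the standard duality argument behind superconvergence \citep{Schaback}.

\begin{lemma}\label{lem:stab}
Let $Y$ be stable, $u\in L^2$ and $v\in\mathbb R^Y$. Let $m$ interpolate the data $y=(\Lambda u)|_Y+v$, and put $\rho=N\kappa K_Y^{-1}y$. Then
\[
\|m-\Lambda u\|^2+\|\rho\|_Y^2\le6L^2\big(\|u\|^2+\|v\|_Y^2\big).
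\]
\end{lemma}
\begin{proof}
If $u=0$, then~\eqref{eq:stable} gives $\|\rho\|_Y\le L\|v\|_Y$ and $\kappa\|m\|_H^2\le L\|v\|_Y^2$. Hence $\|m\|^2\le2L^2\|v\|_Y^2$.

If $v=0$, then $h=\Lambda u-m$ vanishes on $Y$ and is $H$-orthogonal to $m$. Thus
\[
\|h\|^2\le L\kappa\|h\|_H^2=L\kappa\langle h,\Lambda u\rangle_H=L\langle h,u\rangle,
\]
and $\|h\|\le L\|u\|$. If $m'$ interpolates any data $v'$, then by the first case
\[
\langle\rho,v'\rangle_Y=\kappa\langle\Lambda u,m'\rangle_H=\langle u,m'\rangle\le\sqrt2L\|u\|\|v'\|_Y.
\]
So $\|\rho\|_Y^2\le2L^2\|u\|^2$. Add the two cases.
\end{proof}

\subsection{An expansion of the interpolant}\label{sec:expansion}

We construct a random function that solves the interpolation problem up to a negligible residual. The construction borrows the Fock space description of point processes \citep{LP}. The relations~\eqref{eq:relations} below approximate those of free creation operators \citep{Speicher}, and the exponential weight is the device of \citet{CT}.

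Let $\Fo$ consist of the sequences $F=(F_q)_{q\ge0}$, where $F_q(x;y_1,\dots,y_q)$ is symmetric in the variables $y_l$, with norm
\[
\|F\|^2=\sum_q\frac{N^q}{q!}\int|F_q|^2 .
\]
We write $F(x;\omega)$ with $\omega=\{y_1,\dots,y_q\}$, and call $q$ the level. A function in $L^2$ is regarded as an element of level $0$. Only levels up to $Q=\lfloor n^{1/4}\rfloor$ will occur. Multipliers act on $x$, and $\oq$ denotes multiplication by the level. For a summable multiplier $P$ define
\begin{align*}
V_PF(x;\omega)&=\sum_{y\in\omega}g_P(x-y)F(y;\omega\setminus y),&
\oa F(x;\omega)&=F(x;\omega\cup x),\\
\Xi_PF(x;\omega)&=\sum_{y\in\omega}g_P(x-y)F(y;(\omega\setminus y)\cup x),&
\ob F(x;\omega)&=\int F(x;\omega\cup y)\,\mathrm dy .
\end{align*}
The operator $\oa$ is applied only to elements that are continuous in $x$. Write $V=V_G$ and $\Xi=\Xi_G$. Directly from the definitions,
\[
P'V_P=V_{P'P},\qquad V^*=\oa G,\qquad \oa V_P=g_P(0)+\Xi_P .
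\]
In particular,
\begin{equation}\label{eq:relations}
\oa V=1+\Xi,\qquad V^*V=\theta+\Xi_{G^2}.
\end{equation}

Let $\chi$ be multiplication by the indicator that $|\omega|<Q$ and that no difference of two members of $\omega\cup x$ lies in $\Delta$. On level $0$ it is the identity. It commutes with $\Xi_P$. Each term of $\Xi_P$ is a permutation of the variables followed by multiplication by $g_P$. Hence
\begin{equation}\label{eq:norms}
\|\Xi\chi\|\le Q\delta=o(1),\qquad \|V\chi F\|^2=(\theta+o(1))\|\chi F\|^2\quad\text{uniformly in }F.
\end{equation}

The relations~\eqref{eq:relations} imply the factorisation
\[
(1+\oa)(\Lambda+V_\Lambda)=(1+V^*)D^{-1}(1+V)+\Xi .
\]
The left side will represent $K/(N\kappa)$. After truncation by $\chi$, the right side is easy to invert, because $\theta<1$ and $\Xi$ is small. The next lemma carries this out. Fix $w>1$ such that $w^2\theta$ is bounded away from $1$.

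\begin{lemma}\label{lem:fock}
For each $f\in L^2$ there are $R,U\in\Fo$ of levels at most $Q$, with $U$ continuous in $x$, such that the following hold for $Z=(1-\chi)R$.
\begin{enumerate}
\item[(a)] $U+\oa U=f-Z$ and $U=\Lambda R+V_\Lambda\chi R$.
\item[(b)] $\|w^{\oq}R\|\le C\|Df\|$ and $\|f-U-R\|=o(\|Df\|)$. Also $\|Z\|$ is at most a negligible multiple of $\|Df\|$.
\item[(c)] For fixed $q$, $\|R_q-(-V)^qDf\|=o(\|Df\|)$ and $\|R_q\|^2=(\theta^q+o(1))\|Df\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the system
\begin{equation}\label{eq:system}
(1+V\chi)R=DW,\qquad (1+\chi V^*)W+\Xi\chi R=f .
\end{equation}
By~\eqref{eq:norms}, the operators $V\chi$ and $\chi V^*$ have norm bounded away from $1$. This is true both for $\|\cdot\|$ and for the weighted norm $\|w^{\oq}\cdot\|$. As $V^*f=0$, the system is equivalent to
\[
W=f-(1+\chi V^*)^{-1}\Xi\chi R,\qquad R=(1+V\chi)^{-1}\big(Df+D(W-f)\big).
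\]
Since $\Xi\chi$ has norm $o(1)$, there is a unique solution. It satisfies $\|w^\oq R\|\le C\|Df\|$ and
\begin{equation}\label{eq:W}
\|W-f\|=o(\|Df\|),\qquad \|R-(1+V\chi)^{-1}Df\|=o(\|Df\|).
\end{equation}

Put $U=W-R$. The first equation in~\eqref{eq:system} gives $U=GW+V\chi R$, which is continuous in $x$. It also gives $DU=GR+V\chi R$, which is the second identity in (a).

The second equation in~\eqref{eq:system} shows that $W=\chi W$. Then $V^*W=\chi V^*W$, because the condition defining $\chi$ passes to subsets. By~\eqref{eq:relations},
\[
U+\oa U=W-R+\chi V^*W+\chi R+\Xi\chi R=f-Z .
\]

It remains to bound $Z$ and prove (c). On level $Q$ we have $\|Z_Q\|\le Cw^{-Q}\|Df\|$. On the levels $1\le q<Q$ we have $Z=-(1-\chi)U$. Here $U$ vanishes if two points of $\omega$ differ by an element of $\Delta$. So $Z(\cdot\,;\omega)$ is supported in $\omega+\Delta$, which has volume at most $Q\operatorname{vol}(\Delta)$. By Cauchy--Schwarz,
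\[
|GW(x;\omega)|^2\le N\|W(\cdot\,;\omega)\|^2,\qquad |V\chi R(x;\omega)|^2\le q\sum_{y\in\omega}|R(y;\omega\setminus y)|^2 .
\]
Integration shows that these levels contribute at most
\[
CQ^2N\operatorname{vol}(\Delta)\big(\|W-f\|^2+\|R\|^2\big)
\]
to $\|Z\|^2$. Lemma~\ref{lem:deloc} now gives (b).

The same estimate shows that $\|(1-\chi)V\chi F\|=o(\|F\|)$ on each fixed level, and $V$ is bounded there by~\eqref{eq:relations}. So (c) follows from~\eqref{eq:W} and~\eqref{eq:norms} by induction on $q$.
\end{proof}

We now turn elements of $\Fo$ into random functions. Let $\E_i$ integrate out $x_i$. For $I\subseteq\{1,\dots,N\}$ set
\[
J_IF(x)=\sum_{S\subseteq I}\ \prod_{i\in S}(1-\E_i)\,F(x;x_S).
\]
The terms are orthogonal, as in any Hoeffding decomposition, and $\binom{|I|}{q}\le N^q/q!$. Hence
\begin{equation}\label{eq:contraction}
\E\|J_IF\|^2\le\|F\|^2 .
\end{equation}
Let $X_I=(x_i)_{i\in I}$, let $m_I$ interpolate $f$ on $X_I$, and put $\rho_I=N\kappa K_{X_I}^{-1}f(X_I)$.

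\begin{lemma}\label{lem:approx}
If $|I|\ge N-1$, then
\[
\E\Big[\|f-m_I-J_IR\|^2+\frac1N\sum_{i\in I}\big|\rho_{I,i}-J_{I\setminus i}R(x_i)\big|^2;\ X_I\text{ stable}\Big]=o(\|Df\|^2).
\]
\end{lemma}
\begin{proof}
Let $\tilde\rho_i=J_{I\setminus i}(\chi R)(x_i)$ and $\tilde m(x)=\sum_{i\in I}g_\Lambda(x-x_i)\tilde\rho_i$. Since $g_\Lambda(x-x')=k(x,x')/(N\kappa)$, this is a combination of kernel translates. Apply $1=(1-\E_i)+\E_i$ to its $i$th term. By Lemma~\ref{lem:fock}(a),
\[
\tilde m=J_I(V_\Lambda\chi R)+\Lambda J_I\Big(\frac{|I|-\oq}N\chi R\Big)=J_IU-\Lambda u,\qquad u=J_I\Big(Z+\frac{N-|I|+\oq}N\chi R\Big).
\]
Next, separate the sets $S$ in $J_IU$ according to whether they contain $i$. This gives
\[
J_IU(x_i)=J_{I\setminus i}(U+\oa U-\ob U)(x_i)=f(x_i)-v_i,\qquad v_i=J_{I\setminus i}(Z+\ob U)(x_i).
\]
Thus $m_I-\tilde m$ interpolates $(\Lambda u)|_{X_I}+v$. On a stable design, Lemma~\ref{lem:stab} gives
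\begin{equation}\label{eq:residual}
\|m_I-J_IU\|^2+\|\rho_I-\tilde\rho\|_{X_I}^2\le6L^2\big(\|u\|^2+\|v\|_{X_I}^2\big).
\end{equation}

The operator $\ob$ annihilates level $0$, so $\|\ob U\|^2\le(Q/N)\|U-f\|^2\le C(Q/N)\|Df\|^2$. By~\eqref{eq:contraction} and Lemma~\ref{lem:fock}(b), the mean of the right side of~\eqref{eq:residual} is a negligible multiple of $\|Df\|^2$. The same two results let us replace $f-J_IU$ by $J_IR$, and $\chi R$ by $R$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $I=\{1,\dots,N\}$. Both $\E[\|J_IR\|^2;\A]$ and $\E[|J_{I\setminus1}R(x_1)|^2;\A]$ equal $(1+o(1))\|Df\|^2/(1-\theta)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:contraction} and Lemma~\ref{lem:fock}(b,c), we may replace $R$ by $\sum_{q\le q_0}(-V)^qh$, where $h=Df$, and let $q_0\to\infty$ after $N\to\infty$. The function $V^qh$ is the sum, over the orderings of $\omega$, of the chains
\[
g(x-y_1)g(y_1-y_2)\cdots g(y_{q-1}-y_q)h(y_q).
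\]
Integrating out one $y_l$ gives $N^{-1}$ times a chain of length $q-1$. In that chain either one link is $g_{G^2}$, or $h$ is replaced by $Gh$. Its squared $L^2$ norm, with the factor $N^{-1}$ included, is at most $N^{-q-1}\|h\|^2$. So the centrings in $J$ change $V^qh$ by $O(N^{-1/2})\|h\|$ in $\Fo$. The unrestricted second moments are therefore $(\sum_{q\le q_0}\theta^q+o(1))\|h\|^2$.

It remains to show that $\A^c$ contributes $o(\|h\|^2)$ for each fixed $q$. The contribution is a bounded translation-invariant quadratic form in $h$, so it is diagonal in the Fourier basis. We may thus take $h=\phi_j$. By Cauchy--Schwarz it is then enough to prove $\E|J_{I'}V^q\phi_j(x)|^4\le C_q$ for all $x$, $j$ and $I'\subseteq I$.

The decoupling inequality of \citet{dlP} bounds the fourth moment of a sum over distinct indices by $C_q$ times that of the same sum with an independent copy of the design in each argument. After decoupling, symmetrise in each copy. This replaces the centrings by independent signs, at a further cost $C_q$. Expand the fourth power and average over the signs. At each position in the chain, the four indices must be matched in pairs or be all equal. Take absolute values and integrate, starting from the last position. Each distinct index contributes a factor of at most
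\[
\sup_{a,b}\,N\int|g(a-y)g(b-y)|\,\mathrm dy\le\theta\le1 .
\]
There are at most $4^q$ patterns, which proves the bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:det}}\label{sec:proof-det}

\begin{proposition}\label{prop:main}
Let the spectrum be admissible and $d\ge2$. Uniformly in $f\in L^2$, each of
\[
\E[\|f-m_N\|^2;\A],\qquad \E[|f(x_1)-m_{\setminus1}(x_1)|^2;\A],\qquad N\kappa\,\E[\cv;\A]
\]
equals $(1+o(1))\|Df\|^2/(1-\theta)$, and $N\kappa\,\E[\ml;\A]=(1+o(1))\langle f,Df\rangle$. Moreover $k_{\setminus1}(x_1)/(N\kappa)\to1$ in probability.
\end{proposition}
\begin{proof}
Let $I=\{1,\dots,N\}$ and $\rho=\rho_I$. Apply Lemma~\ref{lem:approx} to $I$ and to $I\setminus1$, and use exchangeability. On $\A$, up to $o(\|Df\|)$ in mean square, $f-m_N$ equals $J_IR$, while $\rho_1$ and $f(x_1)-m_{\setminus1}(x_1)$ both equal $J_{I\setminus1}R(x_1)$. By~\eqref{eq:loo},
\[
N\kappa\,\E[\cv;\A]=\E\big[\rho_1\,(f(x_1)-m_{\setminus1}(x_1));\A\big].
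\]
The first three claims now follow from Lemma~\ref{lem:size}.

For ML, note that $N\kappa\ml=\langle\rho,f\rangle_X$, and that $\langle\rho,Gf\rangle_X=\kappa\langle m_N,Gf\rangle_H=\langle m_N,Df\rangle$. Therefore
\begin{equation}\label{eq:mlid}
N\kappa\,\ml=\langle f,Df\rangle-\langle f-m_N,Df\rangle+\langle\rho,Df\rangle_X .
\end{equation}
On $\A$, replace the last two inner products by $\langle J_IR,Df\rangle$ and $J_{I\setminus1}R(x_1)Df(x_1)$. This changes their means by $o(\|Df\|^2)$. The two replacements have the same unrestricted mean $\langle R_0,Df\rangle$, so they cancel. The event $\A^c$ contributes at most $C\Prob(\A^c)^{1/2}\|Df\|^2$ to each. Here we use Cauchy--Schwarz and the fact that $x_1$ is independent of the translation-invariant event $\A$. Since $\|Df\|^2\le\langle f,Df\rangle$, the claim for ML follows.

Finally, let $\eta=k_{\setminus1}(x_1)/(N\kappa)$. The variance $k_{\setminus1}(x_1)$ is the sum over $j$ of $\lambda_j$ times the squared leave-one-out error for $\phi_j$. Hence
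\[
\E[\eta;\A]=(1+o(1))\frac{\sum_j\lambda_jD_j^2}{N\kappa(1-\theta)}=1+o(1).
\]
Now take $f=\phi_j$ in the formula for ML, and let $|j|\to\infty$ with $N$ fixed. Then $D_j\to1$. The entries of $K^{-1}$ are bounded on $\A$, so the off-diagonal terms vanish by the Riemann--Lebesgue lemma. We obtain $\kappa\,\E[\operatorname{tr}K^{-1};\A]=1+o(1)$. By~\eqref{eq:loo} this says that $\E[\eta^{-1};\A]=1+o(1)$. Thus $\E[\eta+\eta^{-1}-2;\A]\to0$, which forces $\eta\to1$ in probability.
\end{proof}

For a product kernel, \eqref{eq:riemann} and~\eqref{eq:ell} give $1-\theta\to1/\alpha$. This proves Theorem~\ref{thm:det}. By translation invariance, $k_{\setminus1}(x_1)$ has the law of $k_{N-1}(x)$. Since $\kappa_{N-1}\sim\kappa_N$, Theorem~\ref{thm:var} follows as well.

\subsection{Proofs for Section~\ref{sec:random}}\label{sec:proof-random}

The assumption on $\nu_0$ reads $1<\beta<2\alpha+1$. So~\eqref{eq:riemann} applies to the sum defining $e_N$, and gives $e_N\sim cNB^{-\beta}$ and $\gamma_N\sim c'B^{\alpha-\beta}$. In the limiting integrals, $N\lambda^0_j/e_N$ becomes $\ell_0(s)=c_2s^{-\beta}$, where
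\begin{equation}\label{eq:ell0}
\int_0^\infty\frac{\ell_0}{(1+\ell)^2}=\frac1\alpha .
\end{equation}
We repeatedly use the following elementary fact.
\begin{quote}
$(*)$\quad If $Y_N\ge0$, $\limsup\E[Y_N;\A]\le c$, and $\Prob(Y_N<c-\varepsilon)\to0$ for every $\varepsilon>0$, then $Y_N\to c$ in probability.
\end{quote}

\paragraph{The error at a point.}
Let $v_{\setminus i}$ be the analogue of $v_N$ with $x_i$ removed. Proposition~\ref{prop:main}, applied conditionally on $f$, gives $\E[v_{\setminus1}(x_1);\A]\sim e_N$.

For $t>0$ consider the spectrum $\lambda^t_j=\lambda_j+t\lambda_j^0/\gamma_N$. Let $\kappa^t$ be its threshold and $k^t_{\setminus1}$ its leave-one-out variance. By~\eqref{eq:riemann}, $\kappa^t/\kappa_N\to\tau(t)$, where
\[
\int_0^\infty\frac{\ell+t\ell_0}{\ell+t\ell_0+\tau(t)}=1 .
\]
Thus $\lambda_j^t/\kappa^t\asymp u_j^\alpha+u_j^\beta$, and the new spectrum is admissible. Subtracting the first identity in~\eqref{eq:ell} gives
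\[
\int_0^\infty\frac{t\ell_0-(\tau(t)-1)\ell}{(\ell+t\ell_0+\tau(t))(1+\ell)}=0 .
\]
As $t\downarrow0$ we have $\tau(t)\downarrow1$. Dominated convergence, \eqref{eq:ell} and~\eqref{eq:ell0} then show that $(\tau(t)-1)/t\to1$.

The predictor built from $k$ is a linear predictor under the perturbed kernel too, so
\[
k^t_{\setminus1}(x_1)\le k_{\setminus1}(x_1)+t\,v_{\setminus1}(x_1)/\gamma_N .
\]
Apply Proposition~\ref{prop:main} to both spectra. This gives $v_{\setminus1}(x_1)/e_N\ge(\tau(t)-1)/t-o_{\Prob}(1)$. Let $t\downarrow0$ and use $(*)$ to obtain $v_{\setminus1}(x_1)/e_N\to1$ in probability. Together with Theorem~\ref{thm:var} and translation invariance, this proves the first limit in Theorem~\ref{thm:random}.

\paragraph{Conditional means of the estimators.}
By~\eqref{eq:estimators}, $\E[\cv\mid X]/\gamma_N$ is an average of identically distributed non-negative terms, each of which tends to $1$ in probability. Truncating the terms at $1$ shows that the average is at least $1-o_\Prob(1)$. By~\eqref{eq:cv} and $(*)$, it tends to $1$ in probability.

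Similarly, $\E[\ml\mid X]=N^{-1}\sum_iv_{i-1}(x_i)/k_{i-1}(x_i)$. The $i$th term divided by $\gamma_i$ tends to $1$ in probability as $i\to\infty$. The sequence $\gamma_i$ is regularly varying with index $\alpha-\beta$. So for every $\varepsilon>0$,
\begin{equation}\label{eq:mllower}
\E[\ml\mid X]/\gamma_N\ge\int_\varepsilon^1s^{\alpha-\beta}\,\mathrm ds-o_\Prob(1).
\end{equation}
If $\beta\ge\alpha+1$, the left side therefore tends to infinity in probability. If $\beta<\alpha+1$, then~\eqref{eq:ml} and~\eqref{eq:riemann} give
\[
\frac{\E[\ml;\A]}{\gamma_N}\to I_1:=\int_0^\infty\frac{\ell_0}{1+\ell}.
\]
Integration by parts and~\eqref{eq:ell0} give $(\beta-1)I_1=\alpha I_1-1$, so that $I_1=1/(1+\alpha-\beta)$. This matches~\eqref{eq:mllower} as $\varepsilon\downarrow0$. By $(*)$, $\E[\ml\mid X]/\gamma_N\to I_1$ in probability.

\paragraph{Fluctuations due to $f$.}
Given $X$, each estimator is a non-negative quadratic form in the independent standard normal coefficients of $f$. The variance of such a form is at most twice its mean times its operator norm. We bound the operator norms on $\A$.

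If $h$ vanishes on a stable set, then Cauchy--Schwarz and~\eqref{eq:kappa} give
\[
|h(x)|^2\le N\big(\|h\|^2+\kappa\|h\|_H^2\big)\le2LN\kappa\|h\|_H^2 .
\]
Hence $k_{\setminus i}(x_i)\le2LN\kappa$, and $N\kappa\cv\le2L\|\rho\|_X^2$ by~\eqref{eq:loo}. Apply Lemma~\ref{lem:stab} to the decomposition $f=\Lambda(Df)+Df$, and use~\eqref{eq:mlid} for ML. With $\mathcal E=\|Df\|^2+\|Df\|_X^2$ we get
\[
N\kappa\,\cv\le n^C\mathcal E,\qquad N\kappa\,\ml\le\langle f,Df\rangle+n^C\mathcal E .
\]

The form $\|Df\|^2$ has operator norm $\max_j\lambda_j^0D_j^2\le CB^{-\min\{\beta,2\alpha\}}$. This is at most $N^{-c}e_N$, because $\beta<2\alpha+1$. The squared Hilbert--Schmidt norm of the form $\|Df\|_X^2$ has mean at most
\[
\frac1N\Big(\sum_j\lambda_j^0D_j^2\Big)^2+\sum_j(\lambda_j^0D_j^2)^2\le CN^{-c}e_N^2 .
\]
If $\beta<\alpha+1$, the form $\langle f,Df\rangle$ has operator norm $\max_j\lambda_j^0D_j\le CB^{-\min\{\beta,\alpha\}}\le N^{-c}e_N$. So the operator norm of $\cv/\gamma_N$ tends to zero in probability, and so does that of $\ml/\gamma_N$ when $\beta<\alpha+1$. In these cases the estimators have the same limits as their conditional means.

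For $\beta\ge\alpha+1$, note that any non-negative Gaussian quadratic form $Y$ with mean $1$ satisfies $\E e^{-tY}\le(1+2t)^{-1/2}$. Hence $\Prob(Y\le\varepsilon)\le\sqrt{e\varepsilon}$. With~\eqref{eq:mllower} this gives $\ml/\gamma_N\to\infty$ in probability. Since $1+\alpha-\beta=1+2(\nu-\nu_0)$, Theorem~\ref{thm:random} is proved.

\subsection{Proofs for Section~\ref{sec:intervals}}\label{sec:proof-grid}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
First let $d=1$. For a residue $t$ modulo $M$, represented with $|t|\le M/2$, put
\[
A_t=\sum_{j\equiv t}\lambda_j\asymp(1+|t|)^{-\alpha},\qquad A^0_t=\sum_{j\equiv t}\lambda^0_j\asymp(1+|t|)^{-\beta}.
\]
The Gram matrices are circulant, so
\[
\E\ml=\frac1M\sum_t\frac{A^0_t}{A_t},\qquad \E\cv=\frac{\sum_tA_t^0/A_t^2}{\sum_t1/A_t}.
\]
In the stated ranges both are of order $M^{\alpha-\beta}$. The interpolant of $\phi_j$ is $\sum_{j'\equiv j}(\lambda_{j'}/A_j)\phi_{j'}$. It has norm at most $1$, and its error is at most $C\min\{1,((1+|j|)/M)^\alpha\}$. For $|j|\ge M$ its coefficient on $\phi_j$ is at most $1-c$.

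In dimension $d$, the Gram matrices and the interpolation operator are tensor products. Hence $\E\hat\sigma^2\asymp M^{d(\alpha-\beta)}$. Telescoping over the coordinates gives $\E\|f-m_N\|^2\le CM^{1-\beta}$, and the frequencies $(j_1,0,\dots,0)$ with $|j_1|\ge M$ give a matching lower bound. The case $\beta=\alpha$ yields $\int k_N\asymp M^{1-\alpha}$. The ratio is therefore of order $M^{(d-1)(\beta-\alpha)}$.
\end{proof}

\end{document}
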